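# Implicit Bias in Deep Weight-Normalized Networks: The Step Size Bounds the Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalization is widely credited with improving generalization, even when it does not change the functions that a network can represent. We prove such a benefit for bias-free ReLU networks of every depth and width. Each of the $L$ layers is kept at unit Frobenius norm, a free trainable gain multiplies the output, and single-example SGD with step size $\eta$ runs on the square loss with no regularizer. We show that whenever training on $n$ examples succeeds, the test error is $\tilde O(L\Gamma/n)$, where $\Gamma=(1+2/(\eta L))^L$. This holds for every distribution on the unit sphere and almost every initialization. For $\eta\le1/(4L^2)$ it is tight up to a factor $O(L\log^3n)$. Without normalization, or with full-batch gradients, training can converge to a network that only memorizes, however large $n$ is.

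## 1 Introduction

Overparameterized networks can fit random labels, yet they predict well when the labels have structure [1]. The usual explanation is an implicit bias: among the many parameters that fit the data, training reaches only special ones. For deep nonlinear networks, it has been hard to turn this explanation into a bound on the test error.

Batch normalization [2] and weight normalization [3] were introduced to ease optimization. Both make the loss invariant to the scale of the weights, and normalized networks often generalize better as well. Lyu, Li and Arora [4] proposed sharpness reduction as the cause. They left open the extension to SGD, and also the question of why the reduction helps. Whether normalization provably improves the generalization of a deep nonlinear network trained by SGD has remained open. We answer this question for layerwise weight normalization, in the worst case over initializations.

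## 2 Literature Review

Lyu, Li and Arora [4] proved that full-batch gradient descent with weight decay reduces the top Hessian eigenvalue on the unit sphere. They identified the resulting solution for linear regression. Chou, Rauhut and Ward [5] obtained a sparsity bias for weight-normalized diagonal linear networks. Wen, Li and Ma [6] showed that, on a specific distribution, the flattest interpolants of a two-layer network with simplified batch normalization generalize. Xu et al. [7] studied the parameterization that we use, with weight decay to control the gain. Kodryan et al. [8] studied SGD on the sphere experimentally.

A second line of work, begun by Wu, Ma and E [9], asks which minima are stable. Ma and Ying [10] derived generalization bounds from linear stability, but these suffer from the curse of dimensionality. Liang et al. [11] proved that this curse is unavoidable for two-layer solutions that are stable under gradient descent.

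The closest result to ours is by Wu and Su [12]. They proved a risk bound $\tilde O(1/(\eta^2n))$ for linearly stable minima of SGD in unnormalized two-layer networks with inputs uniform on a sphere. Our bound has the same order at $L=2$. It also covers all depths and all distributions on the sphere, and it applies to the nonlinear iteration itself. Chemnitz and Engel [13] connected linear and nonlinear instability for smooth models whose sample gradients are linearly independent. Our upper bound needs no such independence.

Our proof starts from two known identities. One is the layerwise Euler identity behind balancedness [14]. The other is the orthogonality of a scale-invariant gradient to the weights [3, 15]. Li [16] combined them to obtain a conserved quasi-norm in diagonal networks. Bounding curvature from below by the AM–GM inequality across layers goes back to Mulayoff and Michaeli [17] for linear networks, and is used in [6] for two-layer ReLU networks.

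## 3 Methodology

When the layer norms are fixed, the gain carries the whole capacity of the network. We show that a large gain forces a large gradient on every fitted example. Every SGD step then overshoots, so the iterates cannot converge to that point. The step size therefore bounds the gain, and the gain bounds the test error.

### 3.1 Theoretical Assumptions

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\sigma$ is the ReLU with $\sigma'(0)=0$.

1. **Data.** The $n\ge2$ examples $(x_i,y_i)$ are i.i.d. from any distribution with $\|x\|=1$ and $y\in\{\pm1\}$. The test error is $\mathrm{err}(f)=\Pr(yf(x)\le0)$. An *interpolant* has $f(x_i)=y_i$ for all $i$. It is *regular* if no hidden pre-activation is zero on a training input.

2. **Architecture.** The depth is $L\ge2$, the hidden widths are at least 2, and
$$f(x)=g\,W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big),\qquad W_l=V_l/\|V_l\|. \tag{1}$$
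The gain $g\in\mathbb R$ is unconstrained, so (1) represents every bias-free ReLU network of these widths.

3. **Training.** At time $t$, SGD picks an index $i_t$, forms $r_t=f(x_{i_t})-y_{i_t}$, and takes a gradient step of size $\eta$ on $r_t^2/2$ in $(g,V_1,\dots,V_L)$. *Plain SGD* does nothing else. *Projected SGD* starts from $\|V_l\|=1$ and rescales each $V_l$ to unit norm after every step. The initial point has a density on the corresponding parameter space. This density may depend on the data.

4. **Successful Runs.** A run *succeeds* if either of the following holds.
   - **(A)** Every example is visited infinitely often, in any order, and $\sum_t|r_t|<\infty$.
   - **(B)** The indices are i.i.d. uniform and independent of the data and the initial point, and the parameters converge to a regular interpolant.

Condition (A) includes geometric convergence and allows a limit on a ReLU kink. Condition (B) allows arbitrarily slow convergence.

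### 3.2 Weight-Normalized Networks

#### Conservation Lemma

Fix a unit input $x$. Put $h_0=x$ and $z_l=W_lh_{l-1}$. For $l<L$ put $h_l=M_lz_l$, where the *mask* $M_l$ is the diagonal 0/1 matrix of active units. Backpropagation sets $b_L=g$ and $b_l=M_lW_{l+1}^\top b_{l+1}$, and the gradient of $f$ in $W_l$ is $G_l=b_lh_{l-1}^\top$.

Since $\langle b_l,z_l\rangle=\langle b_{l+1},z_{l+1}\rangle$ and $b_Lz_L=f$,
$$\langle G_l,W_l\rangle=\langle b_l,z_l\rangle=f\qquad(1\le l\le L). \tag{2}$$
The chain rule now gives
$$\frac{\partial f}{\partial g}=P_0:=z_L,\qquad \nabla_{V_l}f=\frac{P_l}{\|V_l\|},\qquad P_l:=G_l-fW_l. \tag{3}$$
By (2), $P_l$ is orthogonal to $W_l$, and $\|P_l\|^2=\|G_l\|^2-f^2$. Also $|P_0|\le1$ and $\|G_l\|\le|g|$.

Define the effective step sizes $\eta_0=\eta$ and $\eta_l=\eta/\|V_l\|^2$. Both versions of SGD perform
$$g\leftarrow g-\eta_0rP_0,\qquad W_l\leftarrow\frac{W_l-\eta_lrP_l}{\sqrt{1+\eta_l^2r^2\|P_l\|^2}}. \tag{4}$$
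Plain SGD also multiplies $\|V_l\|$ by the denominator in (4). This gives our first fact.

**Lemma 1.** *Gradient flow conserves each $\|V_l\|$, and SGD never decreases it. Hence the effective step sizes $\eta_{l,t}$ are nonincreasing in $t$.*

Let $\eta_*=\inf_t\min_{1\le l\le L}\eta_{l,t}$. For projected SGD, $\eta_*=\eta$. For plain SGD, $\eta_*$ is determined by the final layer norms.

#### Gain Lemma

For $l<L$ we have $M_lb_l=b_l$. Thus (2) gives $\langle b_l,h_l\rangle=f$, and so $\|b_l\|\,\|h_l\|\ge|f|$. Regrouping the factors of $\|G_l\|=\|b_l\|\,\|h_{l-1}\|$,
$$\prod_{l=1}^L\|G_l\|=|g|\,\|x\|\prod_{l=1}^{L-1}\|b_l\|\,\|h_l\|\ \ge\ |g|\,|f|^{L-1}. \tag{5}$$
The AM–GM inequality turns this product into a sum.

**Lemma 2.** *For all parameters and every unit input,*
$$\sum_{l=1}^L\|P_l\|^2\ \ge\ L\big(|g|^{2/L}|f|^{2-2/L}-f^2\big). \tag{6}$$

Define
$$\Gamma(\eta)=\Big(1+\frac{2}{\eta L}\Big)^L .$$
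When $|f|=1$, the right side of (6) exceeds $2/\eta$ exactly when $g^2>\Gamma(\eta)$.

### 3.3 Implicit Bias in Weight-Normalized SGD

We first need to know that SGD does not land exactly on an interpolant. The proof is in **Appendix A**.

**Lemma 3.** *Fix the sample. For almost every initial point, under every order of examples, no iterate satisfies $f(x_i)=y_i$ for any $i$.*

Consider a run that satisfies (A). Since $|P_0|\le1$, the gain converges. All $P_l$ are then bounded, so step $t$ has length $O(|r_t|)$. The parameters therefore converge, and $\eta_*>0$. The limit is an interpolant, because $r_t\to0$ and every example recurs.

Write $\theta=(\theta^{(0)},\dots,\theta^{(L)})=(g,W_1,\dots,W_L)$, and let $\theta_*$ be the limit. Suppose, for a contradiction, that its gain satisfies $g_*^2>\Gamma(\eta_*)$. Set
$$D_t^2=\sum_{l=0}^L\frac{\|\theta^{(l)}_t-\theta^{(l)}_*\|^2}{\eta_{l,t}},\qquad S_t=\sum_{l=0}^L\eta_{l,t}\|P_l\|^2,$$
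where $P_l$ is evaluated at $\theta_t$ and $x_{i_t}$. Then $D_t\to0$ and $r_t=O(D_t)$. By Lemma 2, $S_t\ge2$ for all large $t$.

For large $t$, every pre-activation that is nonzero at $\theta_*$ has the same sign at $\theta_t$. A pre-activation that is zero at $\theta_*$ contributes zero there under either value of its mask. Freezing the masks of $(\theta_t,x_{i_t})$ therefore gives a polynomial in $\theta$ that agrees with $f(x_{i_t})$ at both $\theta_t$ and $\theta_*$.

There are finitely many such polynomials, so Taylor's theorem at $\theta_t$ applies with a uniform remainder. For unit matrices, $\langle W,W-W_*\rangle=\frac12\|W-W_*\|^2$, so replacing $G_l$ by $P_l$ costs only $O(D_t^2)$. Hence
$$\sum_{l=0}^L\langle P_l,\theta_t^{(l)}-\theta_*^{(l)}\rangle=r_t+O(D_t^2). \tag{7}$$

By (4), $\theta^{(l)}_{t+1}=\theta^{(l)}_t-\eta_{l,t}r_tP_l+O(r_t^2)$. We expand the square and use (7), together with $\eta_{l,t+1}\le\eta_{l,t}$ from Lemma 1. For some constant $C$ and all large $t$,
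$$D_{t+1}^2\ \ge\ D_t^2+(S_t-2)r_t^2-C|r_t|D_t^2\ \ge\ (1-C|r_t|)\,D_t^2. \tag{8}$$
For large $s$, the product $\prod_{t\ge s}(1-C|r_t|)$ is positive by (A). Moreover $D_s>0$ by Lemma 3. So $D_t$ stays bounded away from zero, which is a contradiction.

For case (B), let $\rho\in\mathbb R^n$ be the vector of all residuals. At a regular interpolant, define
$$K_{ij}=\sum_{l=0}^L\eta_l\langle P_l(x_i),P_l(x_j)\rangle,\qquad A_i=I-Ke_ie_i^\top .$$
The residuals are smooth near this point. So for every $\varepsilon>0$ it has a neighborhood in which a step on example $i$ gives
$$\|\rho_{t+1}-A_i\rho_t\|\le\varepsilon\|\rho_t\|. \tag{9}$$
If the limit had $g_*^2>\Gamma(\eta_*)$, Lemma 2 would give $K_{ii}>2$ for every $i$. **Appendix B** shows that convergence to such a point has probability zero. Together, the two cases prove the following.

**Theorem 1.** *Fix any sample. Almost surely, if the run succeeds, its limit satisfies*
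$$g_*^2\ \le\ \Gamma(\eta_*)\ \le\ e^{2/\eta_*}. \tag{10}$$

### 3.4 Test Error

We use two published results.

- Golowich, Rakhlin and Shamir [18, Theorem 1]: on any $n$ unit inputs, the networks (1) with $|g|\le B$ have Rademacher complexity at most $B(\sqrt{2L\ln2}+1)/\sqrt n$.
- Srebro, Sridharan and Tewari [19, Theorem 1]: let a loss take values in $[0,1]$ and have an $H$-Lipschitz derivative, and let $R_n$ be the worst-case Rademacher complexity of a class. With probability at least $1-\delta$, every member with zero empirical loss has expected loss $O(HR_n^2\log^3n+\log(1/\delta)/n)$.

Take the loss $\phi(yf)$, where $\phi(s)$ equals $1$ for $s\le0$, $(1+\cos\pi s)/2$ on $[0,1]$, and $0$ for $s\ge1$. It has $H=\pi^2/2$, dominates the classification error, and vanishes on the sample for every interpolant.

Apply the two results with $B^2=j$ and failure probability $\delta2^{-j}$, for $j=1,2,\dots$. Every interpolant has $|g|\ge1$, so it is covered by $j=\lceil g^2\rceil\le2g^2$. Substituting (10) gives the main result.

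**Theorem 2.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$ over the sample, the following holds almost surely over the run. If the run succeeds, its limit $f_*$ satisfies*
$$\mathrm{err}(f_*)\ \le\ C\,\frac{L\,\Gamma(\eta_*)\log^3n+\log(1/\delta)}{n}. \tag{11}$$
*For projected SGD, $\eta_*=\eta$.*

The bound does not involve the widths, the input dimension or the initial gain. In particular, with high probability projected SGD cannot succeed on more than $\tilde O(L\Gamma(\eta))$ random labels, at any width. Plain SGD started from unit norms can do so only by inflating the norms that gradient flow conserves.

## 4 Validation on Explicit Instances

We now show that (11) is nearly tight, and that it needs both normalization and stochastic steps. Throughout this section $\eta\le1/(4L^2)$ and $\Gamma=\Gamma(\eta)$. SGD runs in epochs, each an arbitrary permutation of the sample.

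Call an interpolant *attracting* if, given any neighborhood of it, all runs that start close enough stay in that neighborhood and converge geometrically to an interpolant. Such runs satisfy (A). **Appendix C** proves the following criterion.

**Lemma 4.** *At a regular interpolant, form $K$ from the distinct training examples, and suppose that $K$ is positive definite. The interpolant is attracting for SGD if every $K_{ii}<2$. If all $n$ examples are distinct, it is attracting for full-batch descent on the mean loss when $\lambda_{\max}(K)<2n$. The same holds for an unnormalized network, with $K_{ij}=\eta\langle\nabla f(x_i),\nabla f(x_j)\rangle$.*

Because $G_1=P_1+gP_0W_1$, the matrix $K$ is positive definite whenever the first-layer gradients $G_1(x_i)$ are linearly independent. Also $K_{ii}\le\eta(L(g^2-1)+1)$ for projected SGD. So every regular interpolant with such gradients and $g^2\le2/(\eta L)$ is attracting, whatever the value of $n$.

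We specify networks by ordinary weight matrices $U_l$. Their normalized form has $W_l=U_l/\|U_l\|$ and $g=\prod_l\|U_l\|$, so that $G_l=\|U_l\|\nabla_{U_l}f$.

Both tests use the following distribution $\mathcal D_{N,p}$. Let $\xi_\star,\xi_0,\dots,\xi_N$ be orthonormal. Draw a uniform sign $y$ and an independent index $k$. The index is uniform on $\{1,\dots,N\}$ with probability $p$, and is $0$ otherwise. Set $x=(y\xi_\star+\xi_k)/\sqrt2$. The label is the linear function $\sqrt2\langle\xi_\star,x\rangle$.

### 4.1 Tightness Test

Put $a=2/(\eta L)-4$, $N=\lceil\Gamma/6\rceil$ and $p=\min\{1,N/(8n)\}$. Since $2/(\eta L)\ge8L$, we have $\Gamma\ge289$. By Bernoulli's inequality,
$$a^L\ \ge\ \Gamma\Big(1-\frac{5}{8L+1}\Big)^L\ \ge\ \frac{3\Gamma}{8}\ >\ 2(N+1). \tag{12}$$

Let $u=(N+1)^{-1/2}\sum_{k=0}^Ns_k\xi_k$, where $s_k=-1$ if $k$ occurs in the sample and $s_k=1$ otherwise. For small $\epsilon>0$ and $1<l<L$, take
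$$U_1=\begin{pmatrix}\sqrt2\,\xi_\star^\top\\-\sqrt2\,\xi_\star^\top\\ \sqrt a\,u^\top\end{pmatrix},\qquad U_l=\begin{pmatrix}1&-\epsilon&0\\-\epsilon&1&0\\-\epsilon&-\epsilon&\sqrt a\end{pmatrix},\qquad U_L=(1,\,-1,\,-\sqrt a).$$

On a positive training example, every hidden layer outputs $(1,0,0)$. On a negative one, it outputs $(0,1,0)$. The inactive units have strictly negative pre-activations, so this network is a regular interpolant.

On the sample, each $\nabla_{U_l}f$ has norm 1. The gradient $\nabla_{U_1}f$ has $yx^\top$ in the row of the active unit and zeros elsewhere, so these gradients are independent over distinct examples. Since $\|U_l\|^2\le a+4$,
$$K_{ii}\le\eta\big(L(a+3)+1\big)<\eta L(a+4)=2 .$$
By Lemma 4, the interpolant is attracting for projected SGD.

Now take a positive test input whose index does not occur in the sample. At $\epsilon=0$ the output is $1-\sqrt{a^L/(2(N+1))}$, which is negative by (12). There are finitely many inputs, so these signs persist for small $\epsilon$ and for all nearby parameters.

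The expected number of training examples with $k\ne0$ is at most $N/8$. By Markov's inequality, with probability at least $3/4$ at most $N/2$ nonzero indices occur. The misclassified inputs then have mass at least $p/4$. We have proved the lower bound.

**Theorem 3.** *Let $L\ge2$, $n\ge2$ and $\eta\le1/(4L^2)$. There is a distribution with a linear target for which the following holds with probability at least $3/4$. From a nonempty open set of initial points, projected SGD on a network of width 3 succeeds and*
$$\mathrm{err}(f_*)\ \ge\ \tfrac1{200}\min\{1,\Gamma(\eta)/n\}.$$

### 4.2 Ablation Test

Take $n\ge3$, $p=1$, $N=2n^2$ and hidden width $n$. With probability at least $3/4$, the training indices $k_1,\dots,k_n$ are distinct.

Let row $j$ of $U_1$ be $\sqrt2\,(\xi_{k_j}-\epsilon\sum_{k\ne k_j}\xi_k)^\top$. Let the middle matrices have $1$ on the diagonal and $-\epsilon$ elsewhere, and let $U_L=(y_1,\dots,y_n)$.

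On $x_j$, only unit $j$ of each hidden layer is active, and its value is 1. The network is thus a regular interpolant, and in each layer the gradients $\nabla_{U_l}f(x_j)$ are orthonormal over $j$. On an input with an unseen index, all first-layer pre-activations are strictly negative. The output there is $0$, also for all nearby parameters.

*Without normalization*, $K=\eta LI$. The interpolant is attracting for SGD.

*With normalization*, $\|U_l\|^2\le3n$ for small $\epsilon$. Each $P_l$ is the projection of $G_l$ orthogonal to $W_l$, so layer $l$ adds at most $3n\eta$ to $\lambda_{\max}(K)$. The gain adds at most $\eta n/g^2\le\eta$. Hence $\lambda_{\max}(K)\le\eta(3nL+1)<2n$, and the interpolant is attracting for projected full-batch descent. Its top Hessian eigenvalue on the spheres is below $4L$, so this eigenvalue alone cannot control the test error.

Projected SGD also succeeds from an open set on this instance. To see this, pad the network of Section 4.1 to width $n$. Give the new units first-layer rows $\epsilon u^\top$, later rows $(-\epsilon,-\epsilon,0,\dots,0)$, and zero outgoing weights. The attraction argument did not use the values of $N$ and $p$, and its strict inequality survives for small $\epsilon$. This completes the separation.

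**Theorem 4.** *Let $L\ge2$, $n\ge3$ and $\eta\le1/(4L^2)$. On $\mathcal D_{2n^2,1}$ with hidden width $n$, the following hold with probability at least $3/4$.*

1. *Projected SGD succeeds from a nonempty open set of initial points.*
2. *Unnormalized SGD and projected full-batch descent each converge geometrically, from a nonempty open set, to an interpolant that outputs $0$ on a set of probability at least $1-1/(2n)$.*

Table 1 collects the results. Breaking ties at random would halve the last two entries.

**Table 1.** Worst-case test error of successful training, at constant confidence.

| Network | Optimizer | Test error |
|---|---|---|
| Normalized | Projected SGD | $\Omega(\min\{1,\Gamma/n\})$ and $O(L\Gamma\log^3n/n)$ |
| Unnormalized | SGD | $\ge1-1/(2n)$ |
| Normalized | Projected full batch | $\ge1-1/(2n)$ |

## 5 Conclusion

Fixing the layer norms removes no function from a deep ReLU network, but it changes the functions to which SGD can converge. The step size caps the squared gain at $(1+2/(\eta L))^L$. This cap determines the worst-case test error up to a factor $O(L\log^3n)$, and the guarantee fails if normalization or stochasticity is removed.

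The upper bound is conditional on success. Some condition of this kind is necessary, since no method generalizes on random labels. We do not prove that a standard initialization succeeds, and we do not cover convergence to a kink with non-summable residuals. The lower bounds use open sets that depend on the sample, so they describe worst-case initializations. Larger batches, hidden biases, weight sharing and normalization of activations are left for future work.

## Appendix A. Proof of Lemma 3

Fix a finite sequence of indices, a final index $i$, and masks for every step and for the final evaluation. With the masks frozen, the network is multilinear and (2) still holds. Each update is therefore a real-analytic map of the parameter space into itself. The final residual on $x_i$ is then an analytic function of the initial point. The parameter space is connected, because every matrix has at least two entries.

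This function is not identically zero. Take $g=0$, let $V_1$ be supported on its first row, and let $V_2$ be supported on its second column. Then $W_2MW_1=0$ for every diagonal $M$, so $P_0=0$. The other $P_l$ vanish because $g=0$. This point never moves, and its residual is $-y_i\ne0$.

The zero set of the function therefore has measure zero. There are countably many choices of indices and masks, and every actual run agrees with one of them up to any given time. ∎

## Appendix B. Proof of Instability under Random Sampling

Fix a regular interpolant with $c:=\min_iK_{ii}-2>0$. The matrix $K$ may be singular.

### B.1 An Expanding Quadratic Form

Let $K^+$ be the pseudoinverse of $K$, and let $\nu$ be the projection of $\rho$ onto $\ker K$. For $\Lambda\ge1$, define
$$Q(\rho)=\rho^\top K^+\rho+\Lambda\|\nu\|^2 .$$
The map $A_i$ preserves $\nu$, and $KK^+\rho=\rho-\nu$. Hence
$$\Delta_i:=Q(A_i\rho)-Q(\rho)=(K_{ii}-2)\rho_i^2+2\rho_i\nu_i .$$

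Let $\|\rho\|=1$. Since $\langle\rho,\nu\rangle\ge0$, we have $\sum_i\Delta_i\ge c$. We also have $\Delta_i\ge-2\|\nu\|$, $|\Delta_i|\le C_0$ and $Q\ge q_0>0$, where $C_0$ and $q_0$ do not depend on $\Lambda$ or $\rho$.

Choose $\tau>0$ with $2n\tau\,(1+c/(nq_0))<c/n$. This also gives $2n\tau<q_0$. If $\|\nu\|\le\tau$, then, because some $\Delta_i\ge c/n$,
$$\prod_i\Big(1+\frac{\Delta_i}{Q}\Big)\ \ge\ \Big(1+\frac{c}{nQ}\Big)\Big(1-\frac{2n\tau}{Q}\Big)\ >\ 1 .$$
If $\|\nu\|>\tau$, then $Q\ge\Lambda\tau^2$. Choose $\Lambda$ so that $\Lambda\tau^2>\max\{2C_0,\,nC_0^2/c\}$. The inequality $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ gives
$$\sum_i\log\Big(1+\frac{\Delta_i}{Q}\Big)\ \ge\ \frac cQ-\frac{nC_0^2}{Q^2}\ >\ 0 .$$

Each $A_i$ is invertible, since $\det A_i=1-K_{ii}$. By compactness and homogeneity, there is $\mu>0$ such that
$$\frac1n\sum_i\log\frac{Q(A_i\rho)}{Q(\rho)}\ge2\mu\qquad\text{for all }\rho\ne0. \tag{13}$$

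### B.2 Escape

By (9), (13) and the invertibility of the $A_i$, the interpolant has a bounded open neighborhood $\mathcal N$ with the following property. While the iterate lies in $\mathcal N$, the increment $X_t=\log(Q(\rho_{t+1})/Q(\rho_t))$ is uniformly bounded and has conditional mean at least $\mu$. Lemma 3 ensures that $\rho_t\ne0$.

Put $X_t=\mu$ when the iterate is outside $\mathcal N$. The strong law for bounded martingale differences gives $\sum_tX_t=\infty$ almost surely. If the run eventually stayed in $\mathcal N$, then $Q(\rho_t)$ would diverge. This is impossible, since the residuals are bounded on $\mathcal N$.

The parameter space is second countable. So countably many such neighborhoods cover all regular interpolants with $\min_iK_{ii}>2$. Almost surely, the run converges to none of them. ∎

## Appendix C. Proof of Lemma 4

Let $\rho$ have one coordinate for each distinct example, and put $\|\rho\|_K^2=\rho^\top K^{-1}\rho$. Then
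$$\|A_i\rho\|_K^2=\|\rho\|_K^2-(2-K_{ii})\rho_i^2 .$$
Suppose that a linearized epoch does not decrease this norm. Then each of its steps has $\rho_i=0$ and leaves $\rho$ unchanged, so $\rho=0$. There are finitely many orders, so every linearized epoch contracts by a common factor $q<1$.

For full-batch descent, count one step as an epoch. Its linearization $I-K/n$ is self-adjoint in the same norm and has spectrum in $(-1,1)$. It is therefore also a contraction.

By (9), or its analogue for the other models, an epoch that starts in a small enough neighborhood multiplies $\|\rho\|_K$ by at most $(1+q)/2$. It moves the parameters by at most $C\|\rho\|_K$. The total movement is thus at most $2C\|\rho_0\|_K/(1-q)$, which tends to zero as the initial point approaches the interpolant. By induction over epochs, a run that starts close enough never leaves the neighborhood, and it converges geometrically. ∎
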